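\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

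\title{No-gap second-order conditions for a class of dynamic SDCMPCC with regular rank changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a differential equation coupled with a semidefinite cone complementarity (SDCC) constraint. The two complementary matrices add up to a linear function of the state. The control enters linearly, acts surjectively on the velocity of this sum, and has a quadratic cost. We consider strongly stationary controls along which the rank changes only at transversal crossings and at strictly complementary junctions, of any multiplicity. For these we determine the modulus of quadratic growth in $L^2$ exactly and obtain no-gap second-order conditions. The integral of the finite dimensional curvature term is only a part of the answer. Each crossing adds a point term. If eigenvalues cross in opposite directions, it also adds a term of order $\ep^2\log(1/\ep)$, which forces linear equations on the multiplier. Each junction adds a global condition: a certain segment must be a shortest path for a conical metric. An example with $2\times2$ matrices shows that this condition can fail while the second variation is coercive. For a class of spectral rank surrogates, the extra conditions at crossings and junctions hold automatically.
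\end{abstract}

\section{Introduction}

Let $\Sy^n$ be the Euclidean space of real symmetric matrices of order $n$, and let $\Sy^n_+$ and $\Sy^n_-$ be its positive and negative semidefinite cones. Take $C^2$ mappings $f:\R\times\R^d\times\Sy^n\to\R^d$, $\ell:\R\times\R^d\times\Sy^n\to\R$ and $\varphi:\R^d\to\R$, and linear mappings $B:\R^m\to\R^d$ and $\cZ:\R^d\to\Sy^n$. We consider the following dynamic mathematical program with semidefinite cone complementarity constraints (SDCMPCC):
\begin{equation}\label{P}
\begin{aligned}
\min_{u\in L^2(0,T;\R^m)}\ &J(u):=\varphi(x(T))+\int_0^T\Big[\ell(t,x,X)+\frac12|u|^2\Big]dt\\
{\rm s.t.}\quad &\dot x=f(t,x,X)+Bu,\quad x(0)=x_0,\\
&\Sy^n_+\ni X\perp Y\in\Sy^n_-,\quad X+Y=\cZ x.
\end{aligned}
\end{equation}
Our standing constraint qualification is that $\cB:=\cZ B$ is surjective. The last line of \eqref{P} says that $X=\Pi(Z)$, where $Z:=\cZ x$ and $\Pi$ is the projection onto $\Sy^n_+$. The problem covers exact penalties for semidefinite state constraints and the estimation of time-varying matrices of low rank.

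\medskip

In finite dimensions, the first-order theory of SDCMPCC is due to Ding, Sun and Ye \cite{DSY}. Liu and Pan \cite{LP} expressed the second-order tangent set to the SDCC set $\Omega$ through the second-order directional derivative of $\Pi$. In their optimality conditions, the support function of this set corrects the Hessian of the Lagrangian. We call this correction the curvature term. Related finite dimensional results are in \cite{BGYZZ,GYZ,WZZ}. In function spaces, second-order conditions are known for equations with a nonsmooth function of a scalar argument, such as $\max(0,\cdot)$. Betz \cite{Betz} gave sufficient conditions, while Clason, Nhu and R\"osch \cite{CNR} and Nhu \cite{Nhu} gave no-gap conditions. Christof and Wachsmuth \cite{CW} developed an abstract no-gap theory, and Bonnans and Hermant \cite{BH} treated a scalar state constraint with finitely many junctions. We know of no corresponding result for SDCC constraints.

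\medskip

It is natural to ask whether the conditions for \eqref{P} are obtained by integrating the curvature term of \cite{LP} in time. The difficulty is that this term is in general unbounded near the times at which $\rank Z$ changes. We treat two kinds of such times, with kernels of any dimension. At a \emph{crossing}, the vanishing eigenvalues pass through zero with nonzero speed. At a \emph{junction}, they enter or leave an arc on which they stay at zero, and the multiplier has strictly complementary one-sided limits. Suppose that a strongly stationary control $\bar u$ has only these rank changes, all in $(0,T)$. Theorem \ref{main} shows that
\[
\kappa(\bar u):=\liminf_{u\to\bar u}\frac{2\,[J(u)-J(\bar u)]}{\|u-\bar u\|_{L^2}^2}
\]
equals $-\infty$ unless an explicit algebraic condition holds at every crossing, and that otherwise
\[
\kappa(\bar u)=\min\Big\{1,\ \kappa_{\cQ},\ \min_{\tau\ {\rm junction}}\kappa_\tau\Big\}.
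\]
Here $\kappa_{\cQ}$ is the infimum of a second variation $\cQ$ over the unit critical directions. The functional $\cQ$ contains the integrated curvature term and a point term for each crossing. When all eigenvalues cross in the same direction, the point term is a Hessian of the matrix entropy $A\log A$. The number $\kappa_\tau$ comes from a scale invariant, generally nonconvex problem, and it is nonnegative exactly when a certain segment is a shortest path. It cannot be omitted: in Example \ref{ex1} we have $\cQ(v)\ge\|v\|_{L^2}^2$ on the critical cone, yet $\bar u$ is not locally optimal even in $L^\infty$. The conditions at crossings and junctions are void for $n=1$, so they have no counterpart in the scalar theory.

\medskip

Several tools come from elsewhere. Crossing forms are those of Robbin and Salamon \cite{RS}. The entropy identity in the Appendix is a relative of Frenkel's formula \cite{Frenkel} and of the operator layer cake theorem \cite{CL}, and we prove it by spectral averaging \cite{Simon}. The use of rescaling, Hardy's inequality and the Jacobi metric at a junction is borrowed from the study of collisions in celestial mechanics \cite{BSe,BTV}.

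\section{Notation and preliminaries}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2$ norm, and $\dagger$ for the Moore--Penrose inverse. The letters $c$ and $C$ denote positive constants that may change from line to line. The symbol $\Pi$ is used for matrices of every order. This mapping is $1$-Lipschitz, positively homogeneous and analytic near nonsingular matrices, and $\Pi(Z)-\Pi(-Z)=Z$.

Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues $\lambda_i$ of $Z$. In an orthonormal eigenbasis of $Z$ we have, by \cite{PSS},
\begin{equation}\label{dPi}
\Pi'(Z;H)=\begin{bmatrix}H_{\alpha\alpha}&H_{\alpha\beta}&\Sigma\circ H_{\alpha\gamma}\\ \ast&\Pi(H_{\beta\beta})&0\\ \ast&0&0\end{bmatrix},\qquad \Sigma_{ij}:=\frac{\lambda_i}{\lambda_i-\lambda_j}.
\end{equation}
The limit
\[
\Pi''(Z;H,W):=\lim_{\ep\downarrow0}2\ep^{-2}\big[\Pi(Z+\ep H+\tfrac12\ep^2W)-\Pi(Z)-\ep\Pi'(Z;H)\big]
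\]
always exists (see \cite{ZZX} and \cite[Lemma 4.1]{LP}), and it is $1$-Lipschitz in $W$.

\begin{definition}
We call $(Z,\Gamma,M)$ a stationary triple if
\[
E'(H):=\ip{\Gamma}{\Pi'(Z;H)}-\ip MH\ge0\quad\text{for all }H.
\]
Its excess function is $E(D):=\ip{\Gamma}{\Pi(Z+D)-\Pi(Z)}-\ip MD$. We put
\[
E''(H,W):=\ip{\Gamma}{\Pi''(Z;H,W)}-\ip MW,\qquad
\Upsilon(H):=\begin{cases}\inf_WE''(H,W)&\text{if }E'(H)=0,\\+\infty&\text{otherwise.}\end{cases}
\]
\end{definition}

Stationarity means that $(M-\Gamma,M)$ is a regular normal to $\Omega$ at $(\Pi(Z),Z-\Pi(Z))$. By \cite[Proposition 4.1]{LP}, when $E'(H)=0$ the number $-\Upsilon(H)$ is the support function of the second-order tangent set at this normal. Thus $\Upsilon$ is the curvature term. Stationarity implies $|M|\le|\Gamma|$, and by \eqref{dPi} it is equivalent to
\begin{equation}\label{blocks}
\begin{gathered}
M_{\alpha\alpha}=\Gamma_{\alpha\alpha},\quad M_{\alpha\beta}=\Gamma_{\alpha\beta},\quad M_{\alpha\gamma}=\Sigma\circ\Gamma_{\alpha\gamma},\\
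M_{\beta\gamma}=0,\quad M_{\gamma\gamma}=0,\quad 0\preceq M_{\beta\beta}\preceq\Gamma_{\beta\beta}.
\end{gathered}
\end{equation}
In that case
\begin{equation}\label{Eprime}
E'(H)=\ip{\Gamma_{\beta\beta}-M_{\beta\beta}}{\Pi(H_{\beta\beta})}+\ip{M_{\beta\beta}}{\Pi(-H_{\beta\beta})}.
\end{equation}

The next two lemmas reduce an excess function to the kernel of a nearby matrix. The construction in the first is standard; compare \cite[Example 3.140]{BS}.

\begin{lemma}\label{chart}
Let the columns of $U_0\in\R^{n\times k}$ be an orthonormal basis of $\ker Z_0$. There are mappings $\Psi,U,R$, analytic near $Z_0$ and with values in $\Sy^n,\R^{n\times k},\Sy^k$, such that
\begin{gather*}
\Pi(Z)=\Psi(Z)+U(Z)\Pi(R(Z))U(Z)^\top,\qquad \rank Z=n-k+\rank R(Z),\\
U(Z_0)=U_0,\qquad R(Z_0+D)=U_0^\top(D-DZ_0^\dagger D)U_0+O(|D|^3),
\end{gather*}
and $\Psi'(Z_0)(U_0KU_0^\top)=0$ for all $K\in\Sy^k$.
\end{lemma}
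\begin{proof}
Let $P_+(Z)$ and $P_0(Z)$ be the spectral projectors for the eigenvalues of $Z$ that are close to the positive and to the zero eigenvalues of $Z_0$. They are analytic \cite{Kato}. Put
\[
\Psi:=P_+Z,\qquad U:=P_0U_0(U_0^\top P_0U_0)^{-1/2},\qquad R:=U^\top ZU.
\]
The first two identities follow from the spectral decomposition. First-order perturbation theory gives $U(Z_0+D)=U_0-Z_0^\dagger DU_0+O(|D|^2)$, and together with $Z_0U_0=0$ this gives the expansion of $R$. Finally, $\Psi(Z_0+U_0KU_0^\top)=\Psi(Z_0)$ for small $K$.
\end{proof}

If $R(Z)=0$, the lemma gives $\Pi'(Z;H)=\Psi'(Z)H+U(Z)\Pi(R'(Z)H)U(Z)^\top$. Hence $\Pi'(\cdot\,;H)$ is continuous on each set of matrices of fixed rank.

\begin{lemma}\label{reduce}
Let $(Z,\Gamma,M)$ be a stationary triple with $Z$ near $Z_0$. Define
\[
G(Z'):=U(Z')^\top\Gamma U(Z'),\qquad a(Z'):=\ip{\Gamma}{\Psi(Z')}+\ip{G(Z')}{\Pi(R(Z))}.
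\]
Then $M=\nabla a(Z)+R'(Z)^*N$ for a unique $N\in\Sy^k$, and $(R(Z),G(Z),N)$ is a stationary triple. Its excess function $e$ satisfies $E'(H)=e'(R'(Z)H)$. For small $D$ and $K:=R(Z+D)-R(Z)$ we have $E(D)=e(K)+\omega(D)$, where
\begin{equation}\label{omega}
\begin{aligned}
\omega(D):={}&a(Z+D)-a(Z)-\ip{\nabla a(Z)}D+\ip N{K-R'(Z)D}\\
&+\ip{G(Z+D)-G(Z)}{\Pi(R(Z)+K)-\Pi(R(Z))}.
\end{aligned}
\end{equation}
In particular, uniformly for $Z$ near $Z_0$ and bounded $\Gamma$,
\begin{equation}\label{linred}
E(D)=e(R'(Z)D)+O(|D|^2).
\end{equation}
If $(Z,\Gamma,M)\to(Z_0,\Gamma_0,M_0)$, then $N\to N_0:=U_0^\top M_0U_0$ and $M_0=\Psi'(Z_0)^*\Gamma_0+U_0N_0U_0^\top$.
\end{lemma}
\begin{proof}
By Lemma \ref{chart},
\[
\ip\Gamma{\Pi(Z')}=a(Z')+\ip{G(Z')}{\Pi(R(Z'))-\Pi(R(Z))}.
\]
Therefore $E'(H)=\ip{\nabla a(Z)-M}H+\ip{G(Z)}{\Pi'(R(Z);R'(Z)H)}$. Since $E'\ge0$, the matrix $M-\nabla a(Z)$ is orthogonal to the kernel of the surjection $R'(Z)$. This gives $N$, the formula for $E'$ and the stationarity of the reduced triple. Taking $Z'=Z+D$ gives \eqref{omega}. Then \eqref{linred} holds because $\omega(D)=O(|D|^2)$ and $e$ is Lipschitz. For the last statement, pass to the limit in $M=\nabla a(Z)+R'(Z)^*N$ and use $U_0^\top[\Psi'(Z_0)^*\Gamma_0]U_0=0$.
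\end{proof}

\begin{lemma}\label{pointwise}
Let $(Z,\Gamma,M)$ be a stationary triple.
\begin{itemize}
\item[(i)] If $\ep_j\downarrow0$ and $H_j\to H$, then $\liminf_j2\ep_j^{-2}E(\ep_jH_j)\ge\Upsilon(H)$.
\item[(ii)] If $E'(H)=0$, then $\Upsilon(H)=E''(H,2HZ^\dagger H)$.
\item[(iii)] $|E(D)-E'(D)|\le C\min\{|D|,|D|^2\}$ for all $D$. The constant is uniform when $\Gamma$ is bounded and $Z$ lies in a compact set of matrices of fixed rank.
\end{itemize}
\end{lemma}
\begin{proof}
If $E'(H)>0$, the limit in (i) is $+\infty$. Suppose that $E'(H)=0$ and apply Lemma \ref{reduce} with $Z_0=Z$. Then $e=e'\ge0$. By \eqref{omega}, $2\ep_j^{-2}\omega(\ep_jH_j)$ converges to a number $\omega_2(H)$ that depends only on $H$. So the lower limit in (i) is at least $\omega_2(H)$, and in particular $E''(H,W)\ge\omega_2(H)$ for all $W$. Equality holds for $W=2HZ^\dagger H$, because
\[
R(Z+\ep H+\ep^2HZ^\dagger H)=\ep U_0^\top HU_0+O(\ep^3)\quad\text{and}\quad e(U_0^\top HU_0)=0.
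\]
This proves (i) and (ii). If $Z$ is near $Z_0$ and has the same rank, then $R(Z)=0$ and $e=e'$. Hence \eqref{linred} and compactness give (iii) for small $D$. For the other $D$, use the Lipschitz continuity of $E$ and $E'$.
\end{proof}

We turn to the state equation. Fix a control $\bar u$ whose state $\bar x$ exists on $[0,T]$, and put $\bar Z:=\cZ\bar x$ and $\bar X:=\Pi(\bar Z)$. Derivatives of the data are evaluated along this trajectory. By Gronwall's inequality, every $u$ near $\bar u$ has a state $x$, and $\|x-\bar x\|_{H^1}\le C\|u-\bar u\|$. For $v\in L^2$, let $\xi_v$ be the unique solution of
\begin{equation}\label{lin}
\dot\xi=f_x\xi+f_X\Pi'(\bar Z;\cZ\xi)+Bv,\qquad\xi(0)=0,
\end{equation}
and put $H_v:=\cZ\xi_v$ and $F_v:=\Pi'(\bar Z;H_v)$.

\begin{lemma}\label{state}
The following statements hold.
\begin{itemize}
\item[(i)] Let $\ep_j\downarrow0$, $v_j\rightharpoonup v$ in $L^2$ and $u_j=\bar u+\ep_jv_j$. Then $(x_j-\bar x)/\ep_j\to\xi_v$ uniformly, and $(X_j-\bar X)/\ep_j\to F_v$ boundedly and pointwise.
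\item[(ii)] For each small $D\in H^1$ with $D(0)=0$, there is a control $u$ with $\cZ x=\bar Z+D$ and
$\|x-\bar x\|_\infty+\|u-\bar u-\cB^\dagger\dot D\|\le C\|D\|_\infty$.
\item[(iii)] Let $H^\ep\to H_v$ in $H^1$ as $\ep\downarrow0$, with $H^\ep(0)=0$. Then there are $v^\ep\to v$ in $L^2$ such that the state of $\bar u+\ep v^\ep$ satisfies $\cZ x=\bar Z+\ep H^\ep$.
\end{itemize}
\end{lemma}
\begin{proof}
The quotients $(x_j-\bar x)/\ep_j$ are bounded in $H^1$. If a subsequence converges uniformly to $\xi$, then along it $(X_j-\bar X)/\ep_j\to\Pi'(\bar Z;\cZ\xi)$ boundedly and pointwise. So $\xi$ solves \eqref{lin}, and (i) follows.

Given $D$ and a control $w$, put $Z:=\bar Z+D$ and solve $\dot x=f(t,x,\Pi(Z))+Bu$ with the feedback
\[
u=w+\cB^\dagger\big[\dot Z-\cZ f(t,x,\Pi(Z))-\cB w\big].
\]
Then $\cZ x=Z$, so $x$ is the state of $u$. For (ii), take $w=\bar u$. With $\Delta f:=f(t,x,\Pi(Z))-f(t,\bar x,\bar X)$ we get
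\[
u-\bar u=\cB^\dagger(\dot D-\cZ\Delta f),\qquad x-\bar x=B\cB^\dagger D+\int_0^t(I-B\cB^\dagger\cZ)\Delta f,
\]
and Gronwall's inequality applies. For (iii), take $w=\bar u+\ep v$ and $D=\ep H^\ep$. Then $x-\bar x=O(\ep)$, and $y:=(x-\bar x)/\ep-\xi_v$ satisfies, in $L^2$,
\[
(u-w)/\ep=-\cB^\dagger\cZ f_xy+o(1),\qquad\dot y=(I-B\cB^\dagger\cZ)f_xy+o(1).
\]
Hence $y\to0$ uniformly and $(u-w)/\ep\to0$ in $L^2$.
\end{proof}

\begin{definition}
The control $\bar u$ is strongly stationary (S-stationary) if there are $p\in W^{1,\infty}$ and $M\in L^\infty$ with the following properties. With $\cH(t,x,X):=\ell(t,x,X)+\ip{p(t)}{f(t,x,X)}$ and $\Gamma:=\nabla_X\cH$,
\begin{equation}\label{adj}
-\dot p=\nabla_x\cH+\cZ^*M,\qquad p(T)=\nabla\varphi(\bar x(T)),\qquad\bar u=-B^\top p,
\end{equation}
and $(\bar Z(t),\Gamma(t),M(t))$ is a stationary triple for almost every $t$. The functions attached to this triple are written $E(t,\cdot)$, $E'(t,\cdot)$, $E''(t,\cdot,\cdot)$ and $\Upsilon(t,\cdot)$.
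\end{definition}

The density argument in the next proof goes back to Mignot \cite{Mignot}.

\begin{proposition}\label{first}
Every local minimizer of \eqref{P} in $L^2$ is S-stationary.
\end{proposition}
\begin{proof}
By Lemma \ref{state}(i), for every $v\in L^2$,
\[
J'(\bar u;v)=\ip{\nabla\varphi}{\xi_v(T)}+\int_0^T\big[\ell_x\xi_v+\ell_XF_v+\ip{\bar u}v\big]dt\ge0.
\]
Let $\dot z_v=f_xz_v+Bv$ with $z_v(0)=0$, and let $l(v)$ be the same expression with $(z_v,0)$ in place of $(\xi_v,F_v)$. Since $|F_v|\le|\cZ\xi_v|$, Gronwall's inequality gives
\[
\|\xi_v-z_v\|_\infty+\|F_v\|_{L^1}\le C\|\cZ z_v\|_{L^1}.
\]
So the linear functional $l$ satisfies $l(v)\ge-C\|\cZ z_v\|_{L^1}$. By the Hahn--Banach theorem, $l(v)=-\int\ip M{\cZ z_v}dt$ for some $M\in L^\infty$. Define $p$ by the first two relations in \eqref{adj}. Integration by parts gives the third relation, and then
\begin{equation}\label{dJ}
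J'(\bar u;v)=\int_0^TE'(t,H_v(t))\,dt.
\end{equation}
By Lemma \ref{state}(ii) with $D=\ep H$ and Lemma \ref{state}(i), every $H\in H^1$ with $H(0)=0$ is of the form $H_v$. Such $H$ are dense in $L^1$, so $\int E'(t,H(t))dt\ge0$ for all $H\in L^1$. Hence $E'(t,\cdot)\ge0$ for almost every $t$.
\end{proof}

From now on $\bar u$ is S-stationary, and pointwise statements that involve $M$ are meant for almost every time. By \eqref{adj}, the functions $\bar u$, $\Gamma$ and $\dot{\bar Z}$ are Lipschitz. Put $\Delta x:=x-\bar x$ and $\Delta X:=X-\bar X$. Integration by parts and Taylor's formula give
\begin{equation}\label{expand}
\begin{aligned}
2[J(u)-J(\bar u)]={}&\|u-\bar u\|^2+\cP(\Delta x,\Delta X)\\
&+2\int_0^TE(t,\cZ\Delta x)\,dt+o(\|\Delta x\|_\infty^2),
\end{aligned}
\end{equation}
where
\[
\cP(\xi,F):=\nabla^2\varphi\,(\xi(T),\xi(T))+\int_0^T\nabla^2_{(x,X)}\cH\,\big((\xi,F),(\xi,F)\big)\,dt.
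\]

A \emph{switching time} is a point $\tau\in[0,T]$ near which $\rank\bar Z$ is not constant. At such a point we use the following notation. The columns of $U_0\in\R^{n\times k}$ are an orthonormal basis of $\ker\bar Z(\tau)$, and
\begin{gather*}
G:=U_0^\top\Gamma(\tau)U_0,\qquad\cR v:=U_0^\top(\cB v)U_0,\\
\cS:=\cR\cR^*,\qquad|K|_{\cS}^2:=\ip K{\cS^{-1}K}=|\cR^\dagger K|^2.
\end{gather*}

\begin{definition}\label{regular}
A switching time $\tau\in(0,T)$ is a crossing if $A:=U_0^\top\dot{\bar Z}(\tau)U_0$ is nonsingular; we then put $s:=t-\tau$. It is a junction if the following conditions hold for one choice of sign in $s:=\pm(t-\tau)$.
\begin{itemize}
\item[(J1)] $\rank\bar Z(t)=\rank\bar Z(\tau)$ for small $s<0$.
\item[(J2)] $M$ has essential one-sided limits $M_\pm$ as $s\to0\pm$.
\item[(J3)] Put $N_\pm:=U_0^\top M_\pm U_0$ and $A:=\frac12\cS(N_+-N_-)$, and let the columns of $V$ be an orthonormal basis of $\ker A$. Then $0\prec N_-\prec G$ and $0\prec V^\top N_+V\prec V^\top GV$.
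\end{itemize}
We call $\bar u$ regular if each switching time is a crossing or a junction.
\end{definition}

No strict complementarity is assumed away from the junctions. Near a switching time we apply Lemma \ref{reduce} with $Z_0=\bar Z(\tau)$. We write $(\bar R(s),G(s),N(s))$ for the reduced triple, $e(s,\cdot)$ for its excess function, and $R'_s:=R'(\bar Z(t))$. The functions $G(s)$, $R'_s$ and $\dot{\bar R}(s)$ are Lipschitz, and $R'_0D=U_0^\top DU_0$.

\section{Second-order expansion at a crossing}

Let $\tau$ be a crossing. For nonsingular $R$, write $r(R,K):=\Pi(R+K)-\Pi(R)-\Pi'(R)K$. Define
\[
g(s,K):=\ip G{r(sA,K)},\qquad q_\tau(K):=\ip G{\nabla^2\Pi(A)(K,K)}.
\]
Since $r(sA,K)=|s|\,r(A,K/s)$, we have $2g(s,K)=q_\tau(K)/|s|+O(|K|^3/s^2)$ when $|K|/|s|$ is small. Hence the limit
\begin{equation}\label{b}
b_\tau(K):=\lim_{S\to\infty}\Big[2\int_{-S}^Sg(s,K)\,ds-2q_\tau(K)\log S\Big]
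\end{equation}
exists locally uniformly in $K$, and $b_\tau$ is continuous. If $q_\tau(K)=0$, then $b_\tau(K)=2\int_\R g(s,K)ds$, and so $b_\tau(\lambda K)=\lambda^2b_\tau(K)$ for $\lambda\ge0$.

\begin{lemma}\label{cross}
For small $s\neq0$, the matrix $\bar Z(t)$ is nonsingular and
\begin{equation}\label{Ucross}
\Upsilon(t,H)=E''(t,H,W)=\frac{q_\tau(U_0^\top HU_0)}{|s|}+O(|H|^2).
\end{equation}
Let $\ep_j\downarrow0$, let $(H_j)$ be bounded in $H^1$, and put $K_j:=U_0^\top H_j(\tau)U_0$. Then, for all small $\delta>0$,
\[
\limsup_{j\to\infty}\Big|\frac2{\ep_j^2}\int_{|s|<\delta}E(t,\ep_jH_j)\,dt-2q_\tau(K_j)\log\frac\delta{\ep_j}-b_\tau(K_j)\Big|\le C\sqrt\delta.
\]
\end{lemma}
\begin{proof}
We have $\bar R(s)=sA(s)$ with $A(s)=A+O(|s|)$. So $\bar R(s)$ and $\bar Z(t)$ are nonsingular, and $e(s,K)=\ip{G(s)}{r(\bar R(s),K)}$. For $R$ near $A$ and all $Q,\widetilde Q$,
\[
|r(R,Q)-r(A,\widetilde Q)|\le C|R-A||Q|^2+C(|Q|+|\widetilde Q|)|Q-\widetilde Q|.
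\]
To see this, change one argument at a time, and use the smoothness of $\Pi$ near $A$ for small arguments and its Lipschitz continuity for the others. By homogeneity,
\begin{equation}\label{rest}
|e(s,K)-g(s,\widetilde K)|\le C|K|^2+C(|K|+|\widetilde K|)\frac{|K-\widetilde K|}{|s|}.
\end{equation}
Here we also used $|G(s)-G|\le C|s|$ and $|r(\bar R(s),K)|\le C|K|^2/|s|$. Taking $K=R'_sD$ and $\widetilde K=U_0^\top DU_0$, we get from \eqref{linred} that $E(t,D)=g(s,U_0^\top DU_0)+O(|D|^2)$. Since $E(t,\cdot)$ is smooth near $0$ and has zero gradient there, \eqref{Ucross} follows.

Next, $|R'_sH_j(t)-K_j|\le C|s|^{1/2}$. So \eqref{linred} and \eqref{rest} give
\[
|E(t,\ep_jH_j(t))-g(s,\ep_jK_j)|\le C\ep_j^2|s|^{-1/2}.
\]
It remains to note that $\int_{-\delta}^\delta g(s,\ep K)ds=\ep^2\int_{-\delta/\ep}^{\delta/\ep}g(s,K)ds$ and to use \eqref{b}.
\end{proof}

To make $q_\tau$ and $b_\tau$ explicit, choose $U_0$ so that
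\[
A={\rm Diag}(a_1,\dots,a_k)={\rm Diag}(A_+,-A_-),\qquad A_\pm\succ0.
\]
Denote the corresponding blocks of a matrix $K$ by $K_+$, $K_-$ and $K_{+-}$, and put $\widehat G_\pm:=A_\pm^{-1/2}G_\pm A_\pm^{-1/2}$. Let $\eta$ be the L\"owner operator of $a\mapsto a\log a$.

\begin{proposition}\label{crossform}
If $A$ is definite, then $q_\tau=0$. If $A$ is indefinite, then $q_\tau$ is positive semidefinite if and only if
\begin{equation}\label{CC}
G_{+-}=0\quad\text{and}\quad\lambda_{\min}(\widehat G_+)+\lambda_{\min}(\widehat G_-)\ge0.
\end{equation}
If \eqref{CC} holds with strict inequality, then $q_\tau(K)=0$ exactly when $K_{+-}=0$. For every crossing and every $K$ with $K_{+-}=0$,
\begin{equation}\label{entropy}
b_\tau(K)=\ip{G_+}{\nabla^2\eta(A_+)(K_+,K_+)}+\ip{G_-}{\nabla^2\eta(A_-)(K_-,K_-)}.
\end{equation}
\end{proposition}
\begin{proof}
If $K_{+-}=0$, then $\Pi(A+\ep K)$ is affine in $\ep$ near $0$, so $q_\tau(K)=0$. Moreover $r(sA,K)$ is block diagonal. Lemma \ref{aentropy} in the Appendix then gives \eqref{entropy}, after the substitution $s\to-s$ in the second block.

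Let $A$ be indefinite. If $q_\tau$ is positive semidefinite, then $q_\tau(I)=0$ implies that $I$ is in the kernel of the associated bilinear form. By \eqref{dPi}, this means that
\[
0=\frac d{d\ep}\Big|_{\ep=0}\ip G{\Pi'(A+\ep I)K}=2\sum_{a_i>0>a_j}\frac{G_{ij}K_{ij}}{a_i-a_j}\quad\text{for all }K,
\]
that is, $G_{+-}=0$. Assume from now on that $G_{+-}=0$. By the Daleckii--Krein formula \cite{Bhatia},
\[
q_\tau(K)=2\sum_{i,j,l}G_{il}K_{ij}K_{jl}\,d_{ijl},
\]
where $d_{ijl}$ is the second divided difference of $\max(0,\cdot)$ at $(a_i,a_j,a_l)$. Only terms with $a_ia_l>0$ occur. For these, $d_{ijl}=0$ if $a_ia_j>0$, and $d_{ijl}=|a_j|/[(a_j-a_i)(a_j-a_l)]$ otherwise. Put $\Xi_{ij}:=\sqrt{a_i|a_j|}\,K_{ij}/(a_i-a_j)$ for $a_i>0>a_j$. Then
\[
q_\tau(K)=2\ip\Xi{\widehat G_+\Xi+\Xi\widehat G_-}.
\]
The least eigenvalue of $\Xi\mapsto\widehat G_+\Xi+\Xi\widehat G_-$ is the sum in \eqref{CC}, and the remaining claims follow.
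\end{proof}

\section{Second-order estimate at a junction}

Let $\tau$ be a junction. In this section, dots denote derivatives in $s$. Put $s_+:=\max(0,s)$ and $R_0(s):=s_+^2A$, and define
\[
e_0(s,K):=\ip G{\Pi(R_0(s)+K)-\Pi(R_0(s))}-\ip{N_\pm}K\qquad\text{for }\pm s>0.
\]
Let $H^1_c$ be the space of compactly supported functions in $H^1(\R;\Sy^k)$. On it we define
\begin{equation}\label{kappatau}
I_\theta(K):=\int_\R\big[(1-\theta)|\dot K|_{\cS}^2+2e_0(s,K)\big]ds,\qquad
\kappa_\tau:=\inf_{0\ne K\in H^1_c}\frac{I_0(K)}{\int_\R|\dot K|_{\cS}^2\,ds}.
\end{equation}
Replacing $K$ by $\rho^2K(\cdot/\rho)$ multiplies both the numerator and the denominator by $\rho^3$. For this reason, arbitrarily small perturbations of $\bar u$ detect the global behaviour of $I_0$. We shall measure errors by
\[
\pi_1(s,K):=\begin{cases}|K|&s<0,\\|V^\top KV|&s>0,\end{cases}\qquad
\pi_2(s,K):=\begin{cases}0&s<0,\\\min\{|K|,|K|^2/s^2\}&s>0.\end{cases}
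\]

\begin{lemma}\label{jstruct}
The triple $(A,G,N_+)$ is stationary, and $\rank\bar R(s)=\rank A$ for small $s>0$. For all $K$ and $\widetilde K$,
\begin{align}
&e_0(s,K)\ge c\,\pi_1(s,K)-C\pi_2(s,K)&&\text{for }s\ne0,\label{j1}\\
&|e(s,K)-e'(s,K)|\le C\pi_2(s,K)&&\text{for small }s,\label{j2}\\
&|e(s,K)-e_0(s,\widetilde K)|\le o(1)(s_+^2+|K|)+C|K-\widetilde K|&&\text{as }s\to0.\label{j3}
\end{align}
Moreover, there are linear operators $L_s$ on $\Sy^k$ such that, as $s\downarrow0$, we have $L_s\to I$, $s\dot L_s\to0$ and
\begin{equation}\label{j4}
|e(s,K)-e_0(s,L_sK)|\le o(1)\big[\pi_1(s,L_sK)+\pi_2(s,K)\big].
\end{equation}
The terms $o(1)$ do not depend on $K$ or $\widetilde K$.
\end{lemma}
\begin{proof}
{\bf Step 1:} the shape of $\bar R$. By (J1), $\bar R(s)=0$ for small $s\le0$, so $\dot{\bar R}(s)=O(|s|)$. It follows from $\bar X=\Psi(\bar Z)+U\Pi(\bar R)U^\top$ that the derivative of $\bar X$ has a two-sided limit at $\tau$. Differentiate the state equation and use \eqref{adj}. This shows that $\ddot{\bar Z}-\cB\cB^*M$ has a two-sided limit too. By Lemma \ref{reduce}, $N(s)\to N_\pm$ as $s\to0\pm$, and $M_+-M_-=U_0(N_+-N_-)U_0^\top$. So $\ddot{\bar R}$ jumps from $0$ to $\cS(N_+-N_-)=2A$. Therefore
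\[
\bar R(s)=s^2A(s),\qquad A(s)\to A,\qquad s\dot A(s)\to0\qquad\text{as }s\downarrow0.
\]
Now \eqref{j3} follows from the Lipschitz continuity of $\Pi$.

\noindent{\bf Step 2:} the rank. The triples $(A(s),G(s),N(s))$ are stationary for almost all small $s>0$. The set where $\rank A(s)>\rank A$ is open. If it accumulated at $0$, we could choose in it points $s_j\downarrow0$ with stationary triples and $N(s_j)\to N_+$. Then $A(s_j)$ would have nonzero eigenvalues tending to $0$, with unit eigenvectors $y_j$ that converge along a subsequence to some $y\in\ker A$. By \eqref{blocks}, $y_j^\top N(s_j)y_j$ equals $0$ or $y_j^\top G(s_j)y_j$. In the limit this contradicts (J3).

Thus $\rank A(s)=\rank A$ for small $s>0$. By the remark after Lemma \ref{chart}, the limit triple $(A,G,N_+)$ is stationary. Let $\widehat e_s$ and $\widehat e_0$ be the excess functions of $(A(s),G(s),N(s))$ and $(A,G,N_+)$. For $s>0$,
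\begin{equation}\label{scale}
e(s,K)=s^2\,\widehat e_s(K/s^2),\qquad e_0(s,K)=s^2\,\widehat e_0(K/s^2).
\end{equation}
For $s<0$, both $e(s,\cdot)$ and $e_0(s,\cdot)$ are positively homogeneous. So \eqref{j1} and \eqref{j2} follow from Lemma \ref{pointwise}(iii), \eqref{Eprime} and (J3).

\noindent{\bf Step 3:} the operators $L_s$. Let $\widehat R$ be the mapping $R$ of Lemma \ref{chart} for the matrix $A$ and the basis $V$. By Step 2, $\widehat R(A(s))=0$. Put
\[
L_sQ:=Q+V\big[\widehat R'(A(s))Q-V^\top QV\big]V^\top.
\]
By Step 1, $L_s\to I$ and $s\dot L_s\to0$. The mappings $Q\mapsto\widehat R(A(s)+Q)$ and $Q\mapsto\widehat R(A+L_sQ)$ vanish at $0$ and have the same derivative there. On a small fixed ball their second derivatives differ by $o(1)$, so the mappings differ by $o(1)|Q|^2$.

Now decompose $\widehat e_s(Q)$ and $\widehat e_0(L_sQ)$ by Lemma \ref{reduce}, centred at $A$. The data in \eqref{omega} converge as $s\downarrow0$, so the two terms $\omega$ differ by $o(1)|Q|^2$. The two reduced excess functions are based at the zero matrix and their coefficients converge, so they differ by $o(1)$ times the norm of the argument. Since $\widehat R(A+L_sQ)=V^\top(L_sQ)V+O(|Q|^2)$, we obtain on the ball
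\[
|\widehat e_s(Q)-\widehat e_0(L_sQ)|\le o(1)\big[|V^\top(L_sQ)V|+|Q|^2\big].
\]
By \eqref{scale}, this is \eqref{j4} when $K/s^2$ lies in the ball. Otherwise $s^2+|K|\le C\pi_2(s,K)$, and \eqref{j4} follows from \eqref{j3}.
\end{proof}

The next estimate transfers the coercivity of the model \eqref{kappatau} to the actual problem, at all scales at once.

\begin{proposition}\label{jest}
Let $\theta<\min\{1,\kappa_\tau\}$. There is a constant $C$ such that, for all small $\delta>0$ and all $K\in H^1(-\delta,\delta;\Sy^k)$,
\[
\int_{-\delta}^\delta\big[(1-\theta)|\dot K|^2_{\cS}+2e(s,K)\big]ds\ge-C\big(h\|\dot K\|+h^2\big),\qquad h:=\|K\|/\delta.
\]
\end{proposition}
\begin{proof}
{\bf Step 1:} the model. For $0\ne K\in H^1_c$, define $\rho=\rho(K)>0$ by $\rho^3=\|\dot K\|^2+|K(0)|^{3/2}$. The Cauchy--Schwarz inequality, and Hardy's inequality applied to $K-K(0)$, give
\begin{equation}\label{hardy}
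\max_{|s|\le2\rho}|K|\le3\rho^2,\qquad\int_\rho^\infty\frac{|K|^2}{s^2}ds\le10\rho^3,\qquad\int_\R\pi_2(s,K)ds\le13\rho^3.
\end{equation}
Write $\Phi(K):=\int\pi_1(s,K)ds$. Then
\begin{equation}\label{interp}
|K(0)|^{3/2}\le\frac32\int_{-\infty}^0|K|^{1/2}|\dot K|ds\le\frac32\|\dot K\|\,\Phi(K)^{1/2}.
\end{equation}
By \eqref{j1}, \eqref{hardy}, \eqref{interp} and Young's inequality, $I_\theta(K)\ge c\Phi(K)-C\|\dot K\|^2$. Since $\theta<\kappa_\tau$, we also have $I_\theta(K)\ge c\|\dot K\|^2$. Combining these two bounds and using \eqref{interp} again, we find $c_1>0$ with
\begin{equation}\label{coerc}
I_\theta(K)\ge c_1\big[\rho(K)^3+\Phi(K)\big]\qquad\text{for all }0\ne K\in H^1_c.
\end{equation}

\noindent{\bf Step 2:} functions that vanish at $\pm\delta$. Let $K\ne0$ be such a function, extended by zero, and let $\rho=\rho(K)$. Let $\chi$ be continuous, equal to $0$ on $(-\infty,1]$, equal to $1$ on $[2,\infty)$, and affine in between. Put
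\[
\widetilde K(s):=K(s)+\chi(s/\rho)(L_s-I)K(s).
\]
Below, $o(1)$ tends to zero with $\delta$, uniformly in $K$. We have $\widetilde K(0)=K(0)$ and
\[
|\dot{\widetilde K}-\dot K|\le o(1)\big(|\dot K|+\mathbf 1_{\{s>\rho\}}|K|/s\big).
\]
By \eqref{hardy}, $\|\dot{\widetilde K}-\dot K\|^2=o(1)\rho^3$, and so $\rho(\widetilde K)=(1+o(1))\rho$. Use \eqref{j3} for $s<2\rho$ and \eqref{j4} for $s>2\rho$. With \eqref{hardy}, this gives
\[
\int_{-\delta}^{\delta}|e(s,K)-e_0(s,\widetilde K)|ds\le o(1)\big[\rho^3+\Phi(\widetilde K)\big].
\]
So the integral in the statement is at least $I_\theta(\widetilde K)-o(1)[\rho^3+\Phi(\widetilde K)]$. By \eqref{coerc}, it is nonnegative when $\delta$ is small.

\noindent{\bf Step 3:} general $K$. Choose $\zeta$ with values in $[0,1]$ such that $\zeta=1$ on $[-\delta/2,\delta/2]$, $\zeta(\pm\delta)=0$ and $|\dot\zeta|\le2/\delta$. The function $e'(s,\cdot)$ is nonnegative and positively homogeneous. Hence \eqref{j2} gives $e(s,\zeta K)\le e(s,K)+C|K|^2/\delta^2$. Also,
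\[
\Big|\frac d{ds}(\zeta K)\Big|_{\cS}^2\le|\dot K|_{\cS}^2+C\big(|\dot K||K|/\delta+|K|^2/\delta^2\big).
\]
The result follows from Step 2 applied to $\zeta K$.
\end{proof}

The sign of $\kappa_\tau$ has a geometric meaning. By (J3), the positively homogeneous function
\[
w(R):=\ip G{\Pi(R)}-\ip{N_-}R=\ip{G-N_-}{\Pi(R)}+\ip{N_-}{\Pi(-R)}
\]
is positive for $R\ne0$. The Jacobi length of an absolutely continuous curve $R(\cdot)$ in $\Sy^k$ is $\int\sqrt{2w(R)}\,|\dot R|_{\cS}\,ds$.

\begin{proposition}\label{jform}
The following statements hold.
\begin{itemize}
\item[(i)] $\kappa_\tau\ge0$ if and only if the segment from $0$ to $A$ has the least Jacobi length among all curves with these endpoints.
\item[(ii)] If $0\preceq N_+\preceq G$, then $\kappa_\tau\ge1$. This is the case when $G$ is a multiple of $I$, and in particular when $k=1$.
\item[(iii)] Let $\Upsilon_A$ be the curvature term of $(A,G,N_+)$. Then $\kappa_\tau\le1+4\Upsilon_A(Q)$ whenever $V^\top QV=0$ and $|Q|_{\cS}=1$.
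\end{itemize}
\end{proposition}
\begin{proof}
Stationarity in the directions $\pm A$ gives $\ip G{\Pi(A)}=\ip{N_+}A$. So $w(A)=2|A|_{\cS}^2$, that is, $\frac12|\dot R_0|_{\cS}^2=w(R_0)$.

\noindent{\bf (i)} Call $\int[\frac12|\dot R|_{\cS}^2+w(R)]ds$ the action of a curve. It is at least the Jacobi length, with equality when $\frac12|\dot R|_{\cS}^2=w(R)$. We have $\cS^{-1}\ddot R_0=N_\pm-N_-$ for $\pm s>0$. Integration by parts therefore shows that $\frac12I_0(K)$ is the action of $R_0+K$ minus that of $R_0$, on any interval $[-S,S]$ that contains the support of $K$.

If the segment from $0$ to $A$ is shortest, then by homogeneity so is the segment from $0$ to $S^2A$. Hence $I_0\ge0$. Conversely, suppose that there is a shorter curve from $0$ to $A$. We may take it to be polygonal and to meet $0$ only at its start. Parametrize it so that $\frac12|\dot R|^2_{\cS}=w(R)$ and $R(1)=A$. This takes finite time, since $w(R)\ge c|R|$. Extend the curve by $0$ to the left and by $R_0$ to the right. Then $K:=R-R_0\in H_c^1$ and $I_0(K)<0$.

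\noindent{\bf (ii)} With $R=R_0(s)+K$, we have $e_0(s,K)=\ip{G-N_\pm}{\Pi(R)}+\ip{N_\pm}{\Pi(-R)}\ge0$. If $G=\lambda I$, then \eqref{blocks} shows that $N_+={\rm Diag}(\lambda I,V^\top N_+V,0)$ in an eigenbasis of $A$.

\noindent{\bf (iii)} Take $0\le\zeta\in C_c^\infty(0,\infty)$ and $K=\ep\zeta Q+\ep^2s^{-2}\zeta^2QA^\dagger Q$. By \eqref{scale} and Lemma \ref{pointwise},
\[
\ep^{-2}I_0(K)\to\int\dot\zeta^2ds+\Upsilon_A(Q)\int\frac{\zeta^2}{s^2}ds\qquad\text{as }\ep\downarrow0.
\]
The claim follows because $4$ is the best constant in Hardy's inequality.
\end{proof}

\section{Second-order optimality conditions for dynamic SDCMPCC}

Suppose that $\bar u$ is regular. The switching times form a closed set, and they are isolated by Lemmas \ref{cross} and \ref{jstruct}. So there are finitely many of them. Let $T_\delta$ be the set of $t\in[0,T]$ at distance at least $\delta$ from all switching times. For a switching time $\tau$, put $K_\tau(v):=U_0^\top H_v(\tau)U_0$. We define the critical cone by
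\[
\cC(\bar u):=\big\{v\in L^2\ \big|\ E'(t,H_v(t))=0\text{ a.e.},\ q_\tau(K_\tau(v))=0\text{ at each crossing }\tau\big\}.
\]
By \eqref{dJ}, the first condition says that $J'(\bar u;v)=0$. On this cone, the second variation is
\begin{equation}\label{Q}
\cQ(v):=\|v\|^2+\cP(\xi_v,F_v)+\int_0^T\Upsilon(t,H_v(t))\,dt+\sum_{\tau\ {\rm crossing}}b_\tau(K_\tau(v)).
\end{equation}
It is positively homogeneous of degree two. Put
\[
\kappa_{\cQ}:=\inf\{\cQ(v)\mid v\in\cC(\bar u),\ \|v\|=1\}.
\]
Infima and minima over the empty set are $+\infty$.

\begin{lemma}\label{upper}
Let $\bar u$ be regular and $v\in\cC(\bar u)$. Near each junction, $s^{-1}R'_sH_v$ is square integrable. The integral in \eqref{Q} converges absolutely, and $\kappa(\bar u)\le\cQ(v)/\|v\|^2$ if $v\ne0$.
\end{lemma}
\begin{proof}
Write $H=H_v$. Near a junction, $K:=R'_sH$ belongs to $H^1$ and $e'(s,K)=0$. By (J3) and \eqref{Eprime}, $K=0$ for small $s<0$. So $K(0)=0$, and Hardy's inequality gives the first claim. By \eqref{linred} and \eqref{j2},
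\begin{equation}\label{dom}
E(t,D)\ge-C\Big(|D|^2+\frac{|R'_sD|^2}{s^2}\Big),\qquad|E(t,\ep H)|\le C\ep^2\Big(1+\frac{|K|^2}{s^2}\Big).
\end{equation}
Hence $\Upsilon(t,H)$ and $E''(t,H,0)$ are integrable near junctions. They are $O(|s|^{-1/2})$ near crossings, by \eqref{Ucross} and $q_\tau(K_\tau(v))=0$. They are bounded on $T_\delta$ by Lemma \ref{pointwise}(iii), and $\Upsilon(t,H)$ is measurable by Lemma \ref{pointwise}(ii).

Let $W$ be smooth and zero near $t=0$ and near the switching times. Put $H^\ep:=H+\frac\ep2W$. Apply Lemma \ref{cross} on the $\delta$-neighbourhoods of the crossings. Elsewhere apply dominated convergence, which is justified by \eqref{dom}, Lemma \ref{pointwise}(iii) and the Lipschitz continuity of $E(t,\cdot)$. Letting $\delta\downarrow0$, we obtain
\[
\lim_{\ep\downarrow0}\frac2{\ep^2}\int_0^TE(t,\ep H^\ep)dt=\int_0^TE''(t,H,W)dt+\sum_{\tau\ {\rm crossing}}b_\tau(K_\tau(v)).
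\]
For $v\neq0$, Lemma \ref{state} and \eqref{expand} now give
\[
\kappa(\bar u)\|v\|^2\le\|v\|^2+\cP(\xi_v,F_v)+\int_0^TE''(t,H,W)dt+\sum_{\tau\ {\rm crossing}}b_\tau(K_\tau(v)).
\]
Since $E''$ is uniformly Lipschitz in $W$, this inequality extends to all $W\in L^1$. Take $W=2H\bar Z^\dagger H$ on $T_\delta$ and $W=0$ elsewhere, use Lemma \ref{pointwise}(ii), and let $\delta\downarrow0$.
\end{proof}

\begin{theorem}\label{main}
Let $\cB$ be surjective and let $\bar u$ be an S-stationary control of \eqref{P}.
\begin{itemize}
\item[(i)] We have $\kappa(\bar u)\le1$, and $\kappa(\bar u)\le\kappa_\tau$ for each junction $\tau$. If \eqref{CC} fails at a crossing with indefinite $A$, then $\kappa(\bar u)=-\infty$.
\item[(ii)] If $\bar u$ is regular and \eqref{CC} holds at each crossing with indefinite $A$, then
\[
\kappa(\bar u)=\min\Big\{1,\ \kappa_{\cQ},\ \min_{\tau\ {\rm junction}}\kappa_\tau\Big\}.
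\]
\end{itemize}
\end{theorem}
\begin{proof}
{\bf (i)} Let $(v_j)$ be orthonormal in $L^2$ and fix a small $\ep>0$. The states of $\bar u+\ep v_j$ converge uniformly to $\bar x$, so $J(\bar u+\ep v_j)-J(\bar u)\to\ep^2/2$. Hence $\kappa(\bar u)\le1$.

Let $\tau$ be a junction and $0\ne K\in H^1_c$. Put $K^\rho(s):=\rho^2K(s/\rho)$ and $D:=\cB\cR^\dagger K^\rho$. Then $U_0^\top DU_0=K^\rho$. Also $\cB^\dagger D=\cR^\dagger K^\rho$, because the range of $\cR^\dagger$ lies in that of $\cB^*$. As $\rho\downarrow0$, the control of Lemma \ref{state}(ii) therefore satisfies
\[
\|x-\bar x\|_\infty=O(\rho^2),\qquad\|u-\bar u\|^2=\rho^3\int_\R|\dot K|_{\cS}^2ds+o(\rho^3).
\]
By \eqref{linred} and \eqref{j3}, $E(t,D)=e_0(s,K^\rho)+o(\rho^2)$ uniformly on the support of $D$. So \eqref{expand} gives $2[J(u)-J(\bar u)]=\rho^3I_0(K)+o(\rho^3)$. Hence $\kappa(\bar u)\le\kappa_\tau$.

If \eqref{CC} fails at $\tau$, Proposition \ref{crossform} provides a smooth $H$, supported near $\tau$, with $q_\tau(U_0^\top H(\tau)U_0)<0$. Apply Lemma \ref{state}(ii) with $D=\ep H$. Then $\|u-\bar u\|\le C\ep$, while Lemma \ref{cross} and \eqref{expand} give $J(u)-J(\bar u)\le-c\,\ep^2\log(1/\ep)$. So $\kappa(\bar u)=-\infty$.

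\medskip
\noindent{\bf (ii)} The inequality ``$\le$'' follows from (i) and Lemma \ref{upper}. For the converse we may assume that the right side is not $-\infty$. Choose $u_j=\bar u+\ep_jv_j$ with $\ep_j\downarrow0$, $\|v_j\|=1$, $v_j\rightharpoonup v$ and
\[
\Delta_j:=2\ep_j^{-2}[J(u_j)-J(\bar u)]\to\kappa(\bar u).
\]
We claim that $v\in\cC(\bar u)$ and that
\begin{equation}\label{key}
\kappa(\bar u)\ge\theta(1-\|v\|^2)+\cQ(v)\qquad\text{whenever }\theta<\min\{1,\min_\tau\kappa_\tau\}.
\end{equation}
If in addition $\theta<\kappa_{\cQ}$, then \eqref{key} gives $\kappa(\bar u)\ge\theta$. So the claim implies (ii).

Put $H_j:=\cZ(x_j-\bar x)/\ep_j$. These functions are bounded in $H^1$ and converge uniformly to $H_v$. By \eqref{expand} and Lemma \ref{state}(i),
\begin{equation}\label{split}
\Delta_j=\theta+\cP(\xi_v,F_v)+\int_0^T\phi_j\,dt+o(1),\qquad\phi_j:=(1-\theta)|v_j|^2+\frac{2E(t,\ep_jH_j)}{\ep_j^2}.
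\end{equation}
Fix a small $\delta>0$. We estimate the integral on three kinds of sets, with constants $C$ independent of $\delta$.

\noindent{\bf Case 1:} the set $T_\delta$. By Lemma \ref{pointwise}(iii), the functions $\ep_j^{-2}E(t,\ep_jH_j)$ are uniformly bounded below on $T_\delta$. Fatou's lemma, Lemma \ref{pointwise}(i) and the weak lower semicontinuity of the norm give
\[
\liminf_j\int_{T_\delta}\phi_j\,dt\ge\int_{T_\delta}\big[(1-\theta)|v|^2+\Upsilon(t,H_v)\big]dt>-\infty.
\]

\noindent{\bf Case 2:} the neighbourhood of a crossing $\tau$. By Proposition \ref{crossform}, $q_\tau\ge0$. So Lemma \ref{cross} gives
\[
\liminf_j\int_{|s|<\delta}\phi_j\,dt\ge b_\tau(K_\tau(v))-C\sqrt\delta,
\]
and the left side is $+\infty$ unless $q_\tau(K_\tau(v))=0$.

\noindent{\bf Case 3:} the neighbourhood of a junction $\tau$. Choose $\theta'$ with $\theta<\theta'<\min\{1,\kappa_\tau\}$, and put $K_j:=R'_sH_j$. The state equation gives $\dot K_j=\pm\cR v_j+O(\delta|v_j|+1)$. Since $|\cR v_j|_{\cS}\le|v_j|$, for small $\delta$ we have
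\[
(1-\theta')|\dot K_j|_{\cS}^2\le(1-\theta)|v_j|^2+C.
\]
Apply Proposition \ref{jest} with $\theta'$ to $\ep_jK_j$, and use \eqref{linred}. This gives
\[
\liminf_j\int_{|s|<\delta}\phi_j\,dt\ge-C(\delta+h_\delta+h_\delta^2),\qquad h_\delta^2:=\delta^{-2}\int_{|s|<\delta}|R'_sH_v|^2dt.
\]

None of these lower limits is $-\infty$, and $\Delta_j$ is bounded above by (i). So none of them is $+\infty$. Cases 1 and 2, for all small $\delta$, then show that $v\in\cC(\bar u)$. By Lemma \ref{upper}, $h_\delta\to0$ as $\delta\downarrow0$, and $\Upsilon(t,H_v)$ is integrable. Insert the three estimates into \eqref{split} and let $\delta\downarrow0$. This proves \eqref{key}.
\end{proof}

Proposition \ref{first}, Lemma \ref{upper} and Theorem \ref{main}(i) give the necessary conditions.

\begin{corollary}\label{SONC}
Let $\cB$ be surjective and let $\bar u$ be a local minimizer of \eqref{P} in $L^2$. Then $\bar u$ is S-stationary, \eqref{CC} holds at each crossing with indefinite $A$, and $\kappa_\tau\ge0$ at each junction. If $\bar u$ is regular, then also $\cQ(v)\ge0$ for all $v\in\cC(\bar u)$.
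\end{corollary}

The sufficient conditions differ from these only in that the last two inequalities are strict.

\begin{corollary}\label{SOSC}
Let $\cB$ be surjective and let $\bar u$ be S-stationary and regular. There is $c>0$ with $J(u)\ge J(\bar u)+c\|u-\bar u\|^2$ for all $u$ near $\bar u$ in $L^2$ if and only if the following three conditions hold:
\begin{itemize}
\item[(a)] \eqref{CC} holds at each crossing with indefinite $A$;
\item[(b)] $\kappa_\tau>0$ at each junction;
\item[(c)] $\cQ(v)>0$ for all $v\in\cC(\bar u)\setminus\{0\}$.
\end{itemize}
\end{corollary}
\begin{proof}
The growth condition means that $\kappa(\bar u)>0$. By Theorem \ref{main}, it implies (a)--(c). Conversely, under (a) and (b) we may take $\theta>0$ in \eqref{key}. Since $\|v\|\le1$, condition (c) makes the right side of \eqref{key} positive when $v\ne0$. When $v=0$, the right side equals $\theta$.
\end{proof}

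\begin{remark}
Regularity is an assumption on $\bar u$, and we do not prove that it is generic. It excludes, for instance, isolated tangential contacts of an eigenvalue with zero, crossings that occur while another eigenvalue stays at zero, and rank changes at $0$ or $T$. The necessary conditions at crossings and junctions in Corollary \ref{SONC} hold whatever happens at the other times.
\end{remark}

\section{Application to rank optimization problems}

Let $\vartheta:\R\times\Sy^n\to\R$ be a $C^2$ loss, and let $\psi:\R\to\R$ be smooth with $\psi'(0)>0$. A path of matrices of low rank can be estimated by solving
\begin{equation}\label{rankP}
\min_{Z\in H^1,\ Z(0)=Z^0}\ \int_0^T\Big[\vartheta(t,Z)+\sum_{i=1}^n\psi(|\lambda_i(Z)|)+\frac12|\dot Z|^2\Big]dt.
\end{equation}
The choice $\psi(a)=a$ gives the nuclear norm, and $\psi(a)=\log(1+a/a_0)$ for $a\ge0$, with $a_0>0$, gives the log-determinant surrogate of the rank. This is problem \eqref{P} with $x=Z$, $u=\dot Z$, $\varphi=0$, $f=0$ and $\ell=\vartheta(t,Z)+\tr\psi(2X-Z)$. The mapping $\cB$ is the identity.

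\begin{proposition}
Let $\bar u$ be a regular S-stationary control of \eqref{rankP}. Then $\kappa(\bar u)=\min\{1,\kappa_{\cQ}\}$, and quadratic growth holds if and only if $\cQ(v)>0$ for all $v\in\cC(\bar u)\setminus\{0\}$. At a crossing, $q_\tau(K)=0$ if and only if $K_{+-}=0$, and for such $K$,
\[
b_\tau(K)=2\psi'(0)\sum_{a_ia_j>0}\frac{\log|a_i|-\log|a_j|}{|a_i|-|a_j|}\,K_{ij}^2,
\]
where the quotient means $1/|a_i|$ when $a_i=a_j$.
\end{proposition}
\begin{proof}
Here $\Gamma=2\psi'(2\bar X-\bar Z)$, so $G=2\psi'(0)I$ at every switching time. Hence \eqref{CC} holds strictly at each crossing with indefinite $A$, and $\kappa_\tau\ge1$ at each junction by Proposition \ref{jform}(ii). Now apply Theorem \ref{main}, Corollary \ref{SOSC} and Proposition \ref{crossform}. The formula for $b_\tau$ follows from \eqref{entropy}, since the gradient of $\tr\eta(A)$ is $I+\log A$.
\end{proof}

The extra conditions matter as soon as the nuclear norm carries a matrix weight. In the two examples below, $n=2$, $T=2$, $x=Z$, $f=0$ and $\ell=\frac12\ip G{X-Y}=\ip GX-\frac12\ip GZ$ for a fixed matrix $G$. Thus $\Gamma\equiv G$.

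\begin{example}\label{ex1}\rm
This example shows that condition (b) of Corollary \ref{SOSC} cannot be dropped. Let
\[
G=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad N_-=\frac G2,\quad N_+=\begin{bmatrix}2&1\\1&1/4\end{bmatrix},\quad A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad\Lambda:=N_+-N_-.
\]
For $\mu>0$, define a positive definite operator $\cS$ on $\Sy^2$ by
\[
\ip K{\cS^{-1}K}=\tfrac12\ip\Lambda K^2+\mu(K_{12}^2+K_{22}^2).
\]
Since $\ip\Lambda A=1$, we have $\cS\Lambda=2A$. Take $\varphi=0$, $\dot Z=\cS^{1/2}u$ and $Z(0)=A$, and put $s=1-t$. The path $\bar Z=s_+^2A$ satisfies \eqref{adj} and \eqref{blocks} with $p=-\cS^{-1}d\bar Z/dt$ and $M=N_\pm$ for $\pm s>0$. Its only switching time is the junction $\tau=1$. So its control $\bar u$ is S-stationary and regular, and strict complementarity holds uniformly in time.

A critical direction satisfies $H=0$ for $s<0$ and $H_{22}=0$ for $s>0$. Hence $\Upsilon(t,H)=0$ for $s<0$. For $s>0$, the smaller eigenvalue of $\bar Z+\ep H+\ep^2H\bar Z^\dagger H$ is $O(\ep^3)$, and $G-N_+={\rm Diag}(0,7/4)$. So Lemma \ref{pointwise}(ii) gives
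\[
\cQ(v)=\|v\|^2+\frac72\int_0^1\frac{H_{12}^2}{(1-t)^2}dt\ge\|v\|^2\qquad\text{for all }v\in\cC(\bar u).
\]

Now let $A':=-\frac14yy^\top$ with $y=(1,-2)^\top$. Then $\ip\Lambda{A'-A}=0$, while $w(A')=3/4$ and $w(A)=1$. For $\zeta\in C_c^\infty(0,1)$ with values in $[0,1]$, the function $K(s):=s^2\zeta(s)(A'-A)$ satisfies
\[
I_0(K)=\mu\int_0^1(\dot K_{12}^2+\dot K_{22}^2)ds+2\int_0^1s^2\big[w(A+\zeta(A'-A))-1\big]ds.
\]
The second term tends to $-1/6$ as $\zeta\to1$ in $L^1$. Fix $\zeta$ for which this term is negative, and then take $\mu$ so small that $I_0(K)<0$. Adding $\rho^2K(s/\rho)$ to $\bar Z$ changes the cost by $\frac12\rho^3I_0(K)<0$ and changes the control by $O(\rho)$ in $L^\infty$. Thus $\bar u$ is not a local minimizer, even in $L^\infty$.
\end{example}

\begin{example}\rm
Let $A={\rm Diag}(1,-1)$, $\varphi(Z)=-\ip AZ$, $\dot Z=u$ and $Z(0)=-A$. Let $G$ have zero diagonal and off-diagonal entries $\mu$. The straight line $\bar Z(t)=(t-1)A$ is S-stationary, with $p=-A$ and $M=G/2$, and $\tau=1$ is a crossing. For $\mu=0$ the problem is strongly convex and $\kappa(\bar u)=1$. For every $\mu\ne0$, however small, the equation in \eqref{CC} fails and $\kappa(\bar u)=-\infty$.
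\end{example}

\bigskip
\noindent{\bf\large Appendix}

\begin{alemma}\label{aentropy}
Let $A\succ0$ and $K\in\Sy^k$. Then $2\int_\R r(sA,K)\,ds=\nabla^2\eta(A)(K,K)$.
\end{alemma}
\begin{proof}
By Rellich's theorem \cite{Kato}, $sA+K$ has eigenvalues $\lambda_i(s)$ and orthonormal eigenvectors $y_i(s)$ that are analytic on $\R$. Differentiation gives
\[
y_i^\top Ay_j=\dot\lambda_j\delta_{ij}+(\lambda_j-\lambda_i)y_i^\top\dot y_j.
\]
In particular $\dot\lambda_i\ge\lambda_{\min}(A)$, so each $\lambda_i$ is a diffeomorphism of $\R$. Fix $\lambda\in\R$, and put $s_i:=\lambda_i^{-1}(\lambda)$ and $z_i:=y_i(s_i)$. Let $i\ne j$. If $s_i\ne s_j$, then $z_i^\top Az_j=0$ because $(\lambda I-K)z_i=s_iAz_i$. If $s_i=s_j$, the same follows from the displayed formula. Hence $\sum_iz_iz_i^\top/(z_i^\top Az_i)=A^{-1}$. The substitutions $\lambda=\lambda_i(s)$ now give the spectral averaging identity
\[
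\int_\R\phi(sA+K)\,ds=A^{-1}\int_\R\phi(\lambda)\,d\lambda\qquad\text{for continuous }\phi\in L^1(\R).
\]
Take $\phi(\lambda)=\max(0,\lambda)\exp(-\rho\lambda)$ with $\rho>0$, and fix $S>0$ with $P:=SA+K\succ0$. Splitting the integral at $S$, we get
\begin{gather}
\int_{-\infty}^S\phi(sA+K)\,ds=\frac{A^{-1}}{\rho^2}+\frac d{d\rho}\Big[\frac{\Theta(\rho)}\rho\Big],\label{asplit}\\
\Theta(\rho):=\int_0^\infty\exp(-sA-\rho P)\,ds.\nonumber
\end{gather}
The $j$th term of the Dyson series of $\exp(-sA-\rho P)$ has operator norm at most $(|\rho||P|)^j\exp(-s\lambda_{\min}(A))/j!$. So $\Theta$ is entire, say $\Theta(\rho)=A^{-1}+\rho\Theta_1+\rho^2\Theta_2+\cdots$. In an eigenbasis of $A$,
\[
(\Theta_2)_{il}=\sum_jP_{ij}P_{jl}\int_{\theta_1,\theta_2\ge0,\ \theta_1+\theta_2\le1}\frac{d\theta_1\,d\theta_2}{\theta_1a_i+\theta_2a_j+(1-\theta_1-\theta_2)a_l}.
\]
By the Hermite--Genocchi formula, the last integral is the second divided difference of $a\log a$ at $(a_i,a_j,a_l)$. So $\Theta_2=\frac12\nabla^2\eta(A)(P,P)$. Differentiating $\eta'(\lambda A)K=\eta'(A)K+(\log\lambda)K$ at $\lambda=1$ gives $\nabla^2\eta(A)(A,K)=K$ for every $K$. Letting $\rho\downarrow0$ in \eqref{asplit}, we therefore obtain
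\[
\int_{-\infty}^S\Pi(sA+K)\,ds=\Theta_2=\int_0^S(sA+K)\,ds+\frac12\nabla^2\eta(A)(K,K).
\]
Finally, $r(sA,K)=\Pi(sA+K)-\mathbf 1_{\{s>0\}}(sA+K)$, which vanishes for $s\ge S$. This proves the lemma.
\end{proof}

\end{document}
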